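# BARRY: Shortest Confidence Intervals for State-Conditioned Policy Values via a Barycentric Bellman Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision about one individual requires the value $V^{\pi}(s)$ of a policy from that individual's initial state. We determine how short a distribution-free confidence interval for this value can be, given logged trajectories and a simulator that may be wrong. The answer comes from a new Bellman recursion on quantile functions. It mixes distributions over transitions, averages quantiles over actions, and collapses to the mean at states of positive probability. Suppose the atoms of the transition kernel lie in a fixed countable set, as in tabular models, models with densities, and models that are Lipschitz in total variation. Then the recursion gives the exact optimal length. No valid procedure is shorter at any sample size, even with a perfect simulator, and a single valid procedure attains this length in the limit for every such model. The result covers every bounded outcome of a trajectory, including differences between policies. We also give a conformal method that is valid with any simulator and approaches the optimum at a dimension-free rate in atomless models when the simulator is accurate. Finally, we show that under deterministic dynamics an exact simulator can change the limiting length from trivial to zero.

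## 1 Introduction

Off-policy evaluation (OPE) uses trajectories logged under one policy to assess another. Mandyam et al. (2025) ask for confidence intervals (CIs) that use synthetic trajectories and remain valid when those trajectories are biased. They single out the state-conditioned value $V^{\pi_e}(s)$, for which real data are scarcest. Their method, CP-Gen, adds to the simulator's estimate a conformal band for the difference between a real and a synthetic return.

A band for a random return does not settle the question about its mean. It can miss the mean with probability tending to one, and it can stay wide when the mean can be located exactly (Section 5). We therefore ask what the shortest valid interval for $V^{\pi_e}(s)$ is, and how much a simulator contributes to it.

In binary regression with continuous features, a distribution-free CI for the conditional mean must also cover the response (Barber, 2020). This suggests that the answer should be determined by the distribution of the return. It is not, because a trajectory contains three kinds of randomness.

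- Randomness in the actions has a known law and can be cancelled.
- Randomness of the environment at a state that is never seen twice could be a hidden function of the initial state.
- Randomness after a state that many trajectories share can be averaged out using the Markov property.

We account for all three exactly. Our contributions are as follows.

1. **We find the optimal length** (Theorem 2). It is an explicit functional of a barycentric Bellman recursion. The lower bound holds for every sample size and every simulator, and one procedure attains it asymptotically.
2. **We introduce CP-Hedge** (Theorem 3). It has coverage at least $1-\alpha$ in finite samples for any simulator, with no smoothness assumption and no estimated weights.
3. **We identify the noise that matters** (Theorem 4). We characterize when the optimal length is zero and compute its constant for long horizons.
4. **We show when a simulator can change the limit** (Theorem 5). It cannot under the assumption of Theorem 2, but it can under deterministic dynamics.

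## 2 Background

### 2.1 Problem setting

The state and action spaces $\mathcal S,\mathcal A$ are standard Borel, and the horizon is $H$. A Markov decision process (MDP) $M$ consists of an initial law $d_0$ and a kernel $P(dr,ds'\mid s,a)$ on $[0,1]\times\mathcal S$. Time-dependent dynamics are covered by including the step in the state. Write $\tau_h=(s_1,a_1,r_1,\dots,s_h)$ for a history and $\tau=\tau_{H+1}$ for a trajectory.

The behavior and target policies $\pi_b,\pi_e$ are Markov and known, with $d\pi_e/d\pi_b\le C$. The trajectory weight $\rho(\tau)=\prod_h\frac{d\pi_e}{d\pi_b}(a_h\mid s_h)$ is thus at most $W=C^H$.

Fix a measurable outcome $Y(\tau)\in[0,B]$ and put
$$V_h(\tau_h)=\mathbb E^{\pi_e}[Y\mid\tau_h],\qquad V(s)=V_1(s).$$
Taking $Y$ to be the return $J=\sum_h\gamma^{h-1}r_h$ gives $V^{\pi_e}(s)$. An indicator gives the probability of an adverse event. For two policies with weights $\rho^1,\rho^2$, taking $\pi_e=\pi_b$ and $Y=(\rho^1-\rho^2)J$ plus a constant gives their difference in value, up to that constant.

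### 2.2 Valid procedures

A *procedure* maps $n$ independent behavior trajectories, a state $s$, and independent randomness to a closed set $\hat C(s)\subseteq[0,B]$. Fix $\alpha\in(0,1)$, and let $S\sim d_0$ be a fresh initial state. The procedure is *valid* if
$$\mathbb P_M\big(V_M(S)\in\hat C(S)\big)\ge1-\alpha\quad\text{for every MDP }M.\tag{1}$$
Its *length* at $M$ is the expected Lebesgue measure $\mathbb E_M|\hat C(S)|$.

A simulator is part of the procedure, whether it is supplied in advance or fitted to the data. Since it is not trusted, (1) must hold even when it differs from $M$.

### 2.3 Related Literature

**Intervals for OPE.** Most CIs in OPE concern the value averaged over initial states (Thomas et al., 2015; Kallus and Uehara, 2020; Shi et al., 2021). Conformal methods give intervals that depend on the initial state, but they cover a random return or return difference (Taufiq et al., 2022; Foffano et al., 2023; Mandyam et al., 2025). We know of no earlier characterization of the optimal length under (1) for MDPs.

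**Distribution-free inference on conditional parameters.** The closest result is that of Barber (2020), who builds on Vovk et al. (2005) and finds the optimal length for binary regression with nonatomic features. Our formula reduces to hers for one step, one action and a binary reward. Lee and Barber (2021) show that repeated feature values permit vanishing length. Medarametla and Candès (2021) treat conditional medians.

**Tools.** Our arguments use several known ideas.

- The lower bound hides noise in the state, as Barber hides it in the features and as Foster et al. (2022) plant subsets of states.
- The recursion modifies the distributional Bellman equation (Bellemare et al., 2017).
- Our hedges are the control variates of doubly robust OPE (Jiang and Li, 2016). We choose them by the stop-loss decomposition of comonotone sums (Meilijson and Nádas, 1979; Dhaene et al., 2002).
- The passage from a distribution to a length uses convex-order duality (see Dworczak and Martini, 2019) and the tail-mean formula of Rockafellar and Uryasev (2002).
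- Calibration uses conformal e-prediction (Vovk, 2020) and a randomized Markov inequality (Ramdas and Manole, 2023).

## 3 Methods

### 3.1 The barycentric Bellman recursion

Let $\mathcal S_0$ be the countable set of *atoms*, the states $s$ with $\mathbb P^{\pi_e}(s_h=s)>0$ for some $h\le H$. Let $T$ be the first $h\le H$ with $s_h\in\mathcal S_0$, and set $T=H+1$ if there is none. Throughout, $U$ denotes an independent uniform variable on $(0,1)$.

Start from $q_{H+1}(\tau,u)=Y(\tau)$. For $h=H,\dots,1$, let $Q_h(\tau_h,a,\cdot)$ be the quantile function of
$$q_{h+1}\big((\tau_h,a,r,s'),U\big),\qquad(r,s')\sim P(\cdot\mid s_h,a),$$
and set
$$q_h(\tau_h,u)=\begin{cases}\displaystyle\int Q_h(\tau_h,a,u)\,\pi_e(da\mid s_h),&s_h\notin\mathcal S_0,\\[4pt] V_h(\tau_h),&s_h\in\mathcal S_0.\end{cases}\tag{2}$$
By induction, $q_h(\tau_h,\cdot)$ is a quantile function with values in $[0,B]$ and mean $V_h(\tau_h)$. Write $q_s=q_1(s,\cdot)$. When $Y=J$, past rewards only shift $q_h$, so the recursion runs on states.

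The usual distributional Bellman equation mixes distributions over actions. Equation (2) averages their quantile functions, which gives their Wasserstein barycenter.

To turn a quantile function $q$ into a length, we allow two kinds of *option*. Abstaining has $\mathrm{err}=1$ and $\mathrm{len}_q=0$. A pair $x,y>0$ with $x+y\le1$ has
$$\mathrm{err}=\frac{x+y}{2},\qquad \mathrm{len}_q(x,y)=\frac1y\int_{1-y}^1q-\frac1x\int_0^xq .$$
An *allocation* selects an option as a measurable function of $s$ and an independent uniform seed $\zeta$. Define
$$L_\alpha(M)=\inf\big\{\mathbb E\,\mathrm{len}_{q_S}:\ \text{allocations with }\mathbb E\,\mathrm{err}\le\alpha\big\}.\tag{3}$$
Write $q^\circ$ and $L^\circ_\alpha$ for the same objects with $\mathcal S_0$ replaced by the empty set. They equal $q$ and $L_\alpha$ when $M$ has no atoms.

### 3.2 Hedging the actions

A *hedge* is a sum $\Xi=\sum_h\xi_h(\tau_h,a_h)$ of bounded functions satisfying $\int\xi_h(\tau_h,a)\,\pi_e(da\mid s_h)=0$. Given $s_1$, a hedge has mean zero under $\pi_e$ in every MDP. A wrong simulator can therefore choose a hedge without introducing bias.

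**Lemma 1 (The recursion solves a hedging problem).** *Let $Y^*=V_T(\tau_T)$. For every $s$ and $t\in\mathbb R$,*
$$\int_0^1(q_s(u)-t)_+\,du=\min_\Xi\ \mathbb E^{\pi_e}\big[(Y^*-t-\Xi)_+\mid s_1=s\big].$$
*A minimizer can be chosen measurably in $(s,t)$, with $t+\Xi\in[0,B]$ on every trajectory when $t\in[0,B]$. It also satisfies $\int(t-q_s)_+=\mathbb E^{\pi_e}[(t+\Xi-Y^*)_+\mid s_1=s]$. The same statements hold for $q^\circ$ with $Y$ in place of $Y^*$.*

### 3.3 CP-Hedge: confidence intervals from an untrusted simulator

Fix $\theta\in(0,1/2]$. Given a quantile function $q$ and an option $(x,y)$, define thresholds $t^-=q(x)\le t^+=q(1-y)$ and widths
$$w^-=\theta B+\frac2x\int(t^--q)_+,\qquad w^+=\theta B+\frac2y\int(q-t^+)_+ .\tag{4}$$
Then
$$t^+-t^-+\tfrac12(w^-+w^+)=\mathrm{len}_q(x,y)+\theta B.\tag{5}$$
Given hedges $\Xi^\pm$, define
$$\mathrm{loss}(Y)=\frac{(t^-+\Xi^--Y)_+}{w^-}+\frac{(Y-t^+-\Xi^+)_+}{w^+}.\tag{6}$$

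**Algorithm 1 (CP-Hedge).** The inputs are $n$ behavior trajectories, a simulator $\tilde M$ independent of them, and a test state.

1. Compute $q^\circ$ in $\tilde M$. Choose an allocation that, under $\tilde M$, has $\mathbb E\,\mathrm{err}\le\alpha$ and $\mathbb E\,\mathrm{len}\le L^\circ_\alpha(\tilde M)+\theta B$. Let $\tilde p$ be its abstention probability under $\tilde M$, and set $\beta=(1-\theta)\tilde p$.
2. Give each trajectory and the test state an independent seed. Where the allocation does not abstain, compute $t^\pm$, $w^\pm$, and the simulator's minimizing hedges $\Xi^\pm$ for $t^\pm$.
3. Let $X_i=\rho(\tau^i)\,\mathrm{loss}(Y(\tau^i))$, with $X_i=0$ on abstention. Let $n_\emptyset$ count the abstentions among the $n$ trajectories. Set
$$\kappa=\frac{2W/\theta+\sum_{i=1}^nX_i}{(n+1)(\alpha-\beta)}.$$
4. If the test option is a pair, output $[t^--\kappa Uw^-,\ t^++\kappa Uw^+]\cap[0,B]$. If it is abstention, output $\emptyset$ when $U(1+n_\emptyset)\le\beta(n+1)$, and $[0,B]$ otherwise.

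### 3.4 Practical considerations

The proof of validity uses only that the hedges are centered, that $0\le X_i\le2W/\theta$, and that $0\le\beta<\alpha$. The recursion and the allocation may therefore be approximated from finitely many synthetic rollouts. Abstention is included because exact optimality under marginal coverage can require it. For $\alpha\le1/2$, a user can avoid it by taking $x=y=\alpha$ at every state.

## 4 Theoretical Results

All proofs are in Appendix A.

### 4.1 The recursion gives the shortest possible length

**Assumption 1 (Fixed atoms).** There is a countable set containing every atom of every next-state distribution $P(s'\in\cdot\mid s,a)$.

This holds for countable state spaces, for transitions with densities, and for mixtures of the two, such as an inventory level that can hit zero. It also follows from the assumption in Mandyam et al. (2025) that transitions on Euclidean spaces are Lipschitz in total variation. In that case an atom at $(s,a)$ is also an atom at a nearby point of a countable dense set.

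**Theorem 2 (Exact optimal length).**

*(a) If $M$ satisfies Assumption 1, then every valid procedure satisfies, for every $n$,*
$$\mathbb E_M|\hat C(S)|\ge L_\alpha(M).$$

*(b) There is one sequence of procedures $\hat C_n$, each valid and using no simulator, such that $\limsup_n\mathbb E_M|\hat C_n(S)|\le L_\alpha(M)$ for every MDP $M$.*

*Remark (Implications).* Part (a) applies to a procedure whose simulator is $M$ itself, and to on-policy data. Its proof uses validity only over MDPs that share $d_0$ with $M$ and whose kernels have bounded densities with respect to $P$. By part (b), under Assumption 1 auxiliary data can speed up convergence but cannot improve the limit.

### 4.2 CP-Hedge is valid with any simulator and short with a good one

**Theorem 3 (Finite-sample guarantees).** *CP-Hedge is valid for every $n$, $\theta$ and $\tilde M$. Let $\epsilon$ be the total variation distance between the trajectory laws of $M$ and $\tilde M$ under $\pi_e$. If $\epsilon+W/(n+1)\le\alpha\theta^2/2$, then*
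$$\mathbb E_M|\hat C(S)|\le L^\circ_\alpha(M)+16\,\theta B.$$

*Remark (Implications).* If $d_0$ and the transitions are atomless, the smallest admissible $\theta$ puts CP-Hedge within $O\big(B\sqrt{(\epsilon+W/n)/\alpha}\big)$ of the best valid procedure. The dimension of the state does not appear.

### 4.3 Only environment noise before the first atom counts

Define
$$\delta_h=\mathbf 1\{h<T\}\big(V_{h+1}(\tau_{h+1})-\mathbb E[V_{h+1}(\tau_{h+1})\mid\tau_h,a_h]\big),\qquad\sigma^2(s)=\mathbb E^{\pi_e}\Big[\sum_h\delta_h^2\ \Big|\ s_1=s\Big].$$
For $Y=J$, the $\delta_h$ are the discounted temporal-difference errors of the true $Q$-function, up to the first atom.

**Theorem 4 (Vanishing length and long horizons).**

*(a) $L_\alpha(M)=0$ if and only if $\mathbb P(\sigma(S)>0)\le\alpha$. For $\alpha\le1/2$, we also have $L_\alpha(M)\le2\,\mathbb E\sigma(S)/\sqrt\alpha$.*

*(b) Fix $\alpha\le1/2$. Consider a sequence of problems and numbers $\sigma>0$ along which $\max_h\|\delta_h\|_\infty/\sigma\to0$ and $\sigma^{-2}\sum_h\mathbb E[\delta_h^2\mid\tau_h,a_h]\to1$ in $L^1(\mathbb P^{\pi_e})$. Then*
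$$\frac{L_\alpha(M)}{\sigma}\longrightarrow\frac{2\varphi(z_\alpha)}{\alpha},$$
*where $\varphi$ is the standard normal density and $z_\alpha$ is its upper $\alpha$-quantile.*

*Remark (Implications).* At $\alpha=0.05$ the limit is about $4.13$. A normal interval from one observation of variance $\sigma^2$ has length $3.92\,\sigma$. In this regime, unlimited logged data and a perfect but untrusted simulator are worth about one target-policy rollout from the test state, stopped at the first atom and with its action noise removed.

### 4.4 Under deterministic dynamics a simulator can change the limit

Let $\mathcal S=\mathcal A=\mathbb R/\mathbb Z$, $H=2$ and $Y=r_2$, and let both policies be uniform. For a measurable map $F$, let $M_F$ have uniform $d_0$, transitions $s'=F(s)+a$, and independent fair-coin rewards.

**Theorem 5 (An exact simulator can be indispensable).**

*(a) For each $F$, there is a valid procedure using $F$ whose length at $M_F$ is at most $\alpha^{-1}\big(n^{-1/2}+4\log(1/\alpha)/n\big)$.*

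*(b) Let $F$ be a Brownian path on $[0,1)$, reduced modulo one. Every valid procedure that does not depend on $F$ has $\mathbb E_F\mathbb E_{M_F}|\hat C(S)|\ge1-\alpha$ for every $n$.*

*Remark (Implications).* Length $1-\alpha$ is attainable with no data, by outputting $[0,1]$ with probability $1-\alpha$. Since $L_\alpha(M_F)=1-\alpha$, part (a) also shows that Assumption 1 cannot be dropped from Theorem 2(a).

## 5 Worked Examples

In these examples $Y=J$, $\gamma=1$, and $d_0$ is uniform on $[0,1]$.

**A return band need not cover the value.** Take $H=1$, one action, and a simulator that always returns zero. Let the reward be uniform on $[0,\alpha/16]$ with probability $1-\alpha/4$, and uniform on $[0,1]$ otherwise. All CP-Gen weights equal one, so its upper endpoint is an empirical $(1-\alpha/2)$-quantile of the rewards. With probability tending to one this endpoint is at most $\alpha/16$, while $V(s)\ge\alpha/8$. Coverage of $V(S)$ therefore tends to zero. This does not contradict Theorem 1 of Mandyam et al. (2025), which concerns the return difference.

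**The hedge must depend on the threshold.** Take $H=1$. With probability $p$ the policy chooses an action whose reward is a fair coin. Otherwise it chooses an action with reward $1/2$. Both actions have the same mean, so the usual doubly robust control variate is zero. As $\alpha\to0$, a prediction interval for the return has length tending to one. In contrast, $q_s$ takes the two values $(1\pm p)/2$, and $L_\alpha=p(1-\alpha)$.

**The return distribution does not determine the length.** Take one action and independent fair-coin rewards. Independently of the rewards, let the next state be $0$ with probability $p$ and uniform otherwise. The return is binomial for every $p$. For $p=0$, Theorem 4(b) gives $L_{0.05}\approx2.06\sqrt H$ for large $H$. For $p>0$ we have $\sigma^2(s)\le1/(4p)$, so $L_\alpha\le(\alpha p)^{-1/2}$ at every horizon.

## 6 Conclusion

Under Assumption 1, the barycentric Bellman recursion determines the shortest distribution-free CI for a state-conditioned value. It describes how much of the outcome could be hidden in the initial state, and it supplies the hedges that attain the bound.

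**Limitations and future work.** Coverage is marginal over the initial state, and $\pi_b$ is known. The factor $W$ in Theorem 3 can be exponential in $H$. The procedure in Theorem 2(b) has no rate, and we report no experiments. A known bound on the smoothness of the MDP would restrict (1) and can permit shorter intervals. The exact optimum without Assumption 1 remains open.

## Appendix A: Proofs for Theoretical Results

### A.1 Proof of Lemma 1

Put $C_h(\tau_h,t)=\int(q_h(\tau_h,u)-t)_+\,du$. Suppose $s_h\notin\mathcal S_0$, and let $(t_a)$ have mean $t$ under $\pi_e(\cdot\mid s_h)$. Jensen's inequality and the definition of $Q_h$ give
$$C_h(\tau_h,t)\le\iint(Q_h(\tau_h,a,u)-t_a)_+\,du\,\pi_e(da\mid s_h)=\mathbb E^{\pi_e}[C_{h+1}(\tau_{h+1},t_{a_h})\mid\tau_h].\tag{7}$$
For any hedge, set $t_h=t+\sum_{i<h}\xi_i$. By (7), $C_h(\tau_h,t_h)$ stopped at $T$ is a submartingale, with final value $(Y^*-t_T)_+$. The remaining terms of the hedge have mean zero given $\tau_T$, so including them can only increase the expectation. Thus every hedge gives at least $C_1(s,t)$.

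To obtain equality in (7), let $u_0$ be the measure of $\{u:q_h(\tau_h,u)\le t\}$. Let $Q_a^-$ and $Q_a^+$ be the left and right limits of $Q_h(\tau_h,a,\cdot)$ at $u_0$. If $u_0=0$, take $Q_a^-=\min(t,0)$. If $u_0=1$, take $Q_a^+=\max(t,B)$.

The means of $Q_a^-$ and $Q_a^+$ lie on either side of $t$. Hence a convex combination $t_a=(1-c)Q_a^-+cQ_a^+$, with $c$ independent of $a$, has mean $t$. Choose the smallest such $c$. For all $a$ simultaneously, $Q_h(\tau_h,a,u)-t_a$ is nonpositive when $u<u_0$ and nonnegative when $u>u_0$. So (7) is an equality.

Apply this construction with $t=t_h$, and set $\xi_h=t_{a_h}-t_h$ for $h<T$ and $\xi_h=0$ afterwards. This hedge is measurable and attains the minimum. If $t\in[0,B]$, every $t_h$ stays in $[0,B]$.

The identity for $(t-q_s)_+$ follows because $q_s(U)$ and $Y^*-\Xi$ have the same mean. The argument is unchanged when $\mathcal S_0$ is replaced by the empty set. ∎

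### A.2 From a quantile function to a length

For $\lambda\ge0$ and an integrable quantile function $q$, let $\Psi_\lambda(q)$ be the infimum of $\mathrm{len}_q+\lambda\,\mathrm{err}$ over all options. Write $Z=q(U)$. We have $0\le\Psi_\lambda\le\lambda$, and $\Psi_\lambda(q)=0$ if $q$ is constant.

**Lemma 6.** *The function $\alpha\mapsto L_\alpha(M)$ is convex and continuous on $(0,\infty)$, and*
$$L_\alpha(M)=\sup_{\lambda\ge0}\{\mathbb E\Psi_\lambda(q_S)-\lambda\alpha\},\tag{8}$$
$$\Psi_\lambda(q)=\min\Big\{\lambda,\ \inf_{a\le b}\Big[b-a+\sqrt{2\lambda\mathbb E(a-Z)_+}+\sqrt{2\lambda\mathbb E(Z-b)_+}\Big]\Big\}.\tag{9}$$

*Proof.* Allocations can be mixed using the seed. So $L_\alpha$ is finite, convex and nonincreasing, and hence continuous.

The infimum of $\mathbb E[\mathrm{len}+\lambda\,\mathrm{err}]$ over allocations is $\mathbb E\Psi_\lambda(q_S)$. Indeed, by continuity it suffices to select among abstention and the countably many rational pairs. This gives "$\ge$" in (8). If $-\lambda$ is a subgradient of $L$ at $\alpha$, every allocation has $\mathbb E[\mathrm{len}+\lambda\,\mathrm{err}]\ge L_\alpha+\lambda\alpha$. This gives "$\le$".

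For (9), the expression in square brackets is the infimum over $x,y>0$ of
$$E=b-a+\frac{\mathbb E(a-Z)_+}{x}+\frac{\mathbb E(Z-b)_+}{y}+\frac{\lambda(x+y)}2.$$
If $x+y\le1$, the sum of the terms not involving $\lambda$ is at least $\mathrm{len}_q(x,y)$, with equality at $a=q(x)\le b=q(1-y)$.

If $c=x+y>1$, put $\Delta=\mathrm{len}_q(x/c,y/c)$. Using $b\ge a$ and $c+1/c\ge2$,
$$E\ge\frac\Delta c+\frac{\lambda c}2\ge\frac1c\Big(\Delta+\frac\lambda2\Big)+\Big(1-\frac1c\Big)\lambda\ge\Psi_\lambda(q).$$
The two cases give (9). ∎

Call a finite partition $\mathcal G$ of $[0,1]$ *dyadic* if its blocks are finite unions of dyadic intervals. There are countably many such partitions. Let $Z_{\mathcal G}$ be the average of $q$ over the block containing $U$.

**Lemma 7.** *If $q$ takes values in $[0,B]$ and $g:[0,B]\to[0,1]$ is Lipschitz, then*
$$\int_0^B(1-g)+\lambda\sup_{\mathcal G\text{ dyadic}}\mathbb E\,g(Z_{\mathcal G})\ge\Psi_\lambda(q).$$

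*Proof.* Write $\nu\preceq Z$ if $\int f\,d\nu\le\mathbb Ef(Z)$ for all continuous convex $f$ on $[0,B]$.

*Step 1: partitions approximate every $\nu\preceq Z$.* Strassen's theorem gives $Z'\sim\nu$ with $\mathbb E[q(U)\mid Z']=Z'$. Divide $[0,B]$ into intervals of length at most $\eta$, and let $E_i$ be the event that $Z'$ lies in the $i$th interval.

Divide $[0,1]$ into $K$ equal bins $I_j$. Cut each bin into pieces of lengths $\mathbb P(E_i,U\in I_j)$, and let $G_i$ be the union of the $i$th pieces. Then $|G_i|=\mathbb P(E_i)$. Since $q$ is monotone,
$$\sum_i\Big|\int_{G_i}q-\mathbb E[q(U);E_i]\Big|\le B/K.$$
So $\mathbb Eg(Z_{\mathcal G})$ is within $\mathrm{Lip}(g)(\eta+B/K)$ of $\int g\,d\nu$. Moving the endpoints to dyadic points changes it arbitrarily little.

*Step 2: duality.* Consider $\int(g-f)\,d\nu+\mathbb Ef(Z)$, where $\nu$ ranges over the weakly compact set of laws on $[0,B]$ and $f$ ranges over continuous convex functions. It is affine and continuous in each argument, so Sion's minimax theorem allows the supremum and infimum to be exchanged. This gives
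$$\sup_{\nu\preceq Z}\int g\,d\nu=\inf_{f\ge g}\mathbb Ef(Z).$$
For $f\ge g$ we have $1-g\ge(1-f)_+$. It remains to show, for continuous convex $f\ge0$, that
$$I(f):=\int_0^B(1-f)_++\lambda\mathbb Ef(Z)\ge\Psi_\lambda(q).$$

*Step 3: reduction to two thresholds.* Let $m=\min f$. If $m\ge1$, then $I(f)\ge\lambda$. Otherwise $I(f)=m\lambda+(1-m)I\big((f-m)/(1-m)\big)$. We may therefore assume that $f(z_0)=0$ for some $z_0$.

Let $e=\max\{z\in[z_0,B]:f(z)\le1\}$. By convexity there is a measure $\mu$ on $[z_0,e)$, of mass $f(e)\le1$, such that
$$f(z)\ge\int\frac{(z-b)_+}{e-b}\,\mu(db)\qquad(z\ge z_0),$$
with equality on $[z_0,e]$. If $f(e)<1$, then $e=B$. Hence
$$z_0+\int_{z_0}^B(1-f)_++\lambda\mathbb E[f(Z);Z\ge z_0]\ \ge\ (1-f(e))B+\int\Big[b+\frac{e-b}2+\frac{\lambda\mathbb E(Z-b)_+}{e-b}\Big]\mu(db).$$
By the AM–GM inequality, the right side is at least $\inf_{b\in[z_0,B]}\big[b+\sqrt{2\lambda\mathbb E(Z-b)_+}\big]$. Add the mirror-image bound on $[0,z_0]$ and apply (9). ∎

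### A.3 Proof of Theorem 2(a)

We first attach unobserved labels to the states, so that the value given the initial label follows $q_s$. We then hide the labels inside the states themselves.

Enlarge $\mathcal S_0$ by the countable set in Assumption 1. The added states are almost surely not visited under $\pi_e$. By backward induction, $q_s$ is unchanged for $d_0$-almost every $s$.

Divide $[0,1]$ into $K$ equal bins $I_1,\dots,I_K$. Fix a measurable choice $s\mapsto\mathcal G_s$ of partitions whose blocks are unions of bins. Let $z(s,j)$ be the average of $q_s$ over the block of $\mathcal G_s$ containing $I_j$.

A *labelled extension* of $M$ consists of a finite set $\mathcal L\supseteq\{0,1,\dots,K\}$ and a bounded function $G\ge0$ such that
$$P(dr,ds'\mid s,a)\,G(\ell'\mid\ell,s,a,r,s')$$
is a probability kernel for $(r,s',\ell')$. We require that $G(\ell'\mid0,\cdot)=\mathbf 1\{\ell'=0\}$, and that $G$ vanishes when $s'\in\mathcal S_0$ and $\ell'\ne0$. Define
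$$A(\tau,\ell_1)=\sum_{\ell_2,\dots,\ell_{H+1}}\ \prod_{h=1}^HG(\ell_{h+1}\mid\ell_h,s_h,a_h,r_h,s_{h+1}),\qquad v(s,\ell)=\mathbb E_M^{\pi_e}[Y A(\tau,\ell)\mid s_1=s].$$
These are the likelihood ratio and the value of the extension, given its initial label. Note that $A(\tau,0)=1$.

**Lemma 8 (Labels realize the recursion).** *For every $\varepsilon>0$ there is a labelled extension such that*

*(i) $K^{-1}\sum_{j=1}^KA(\tau,j)=1$ for every $\tau$;*

*(ii) $\mathbb E\big[\mathbf 1\{S\notin\mathcal S_0\}\,K^{-1}\sum_{j=1}^K|v(S,j)-z(S,j)|\big]\le2\varepsilon+HB/K$.*

*Proof.* *Finite memory.* Choose a finite partition of the transition space, and let $b_h$ be the cell containing $(s_h,a_h,r_h,s_{h+1})$. By martingale convergence, a fine enough partition admits $Y'=Y'(b_1,\dots,b_H)\in[0,B]$ with $\mathbb E^{\pi_e}|Y-Y'|\le\varepsilon$.

Let $q'_h,Q'_h$ be the recursion for $Y'$. They depend on the history only through $s_h$ and $b=(b_1,\dots,b_{h-1})$, and we define them for all such pairs. The $L^1$ distance between two quantile functions is at most the expected distance under any coupling. Each step of (2) is therefore a contraction, and
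$$\mathbb E\|q_S-q'_S\|_1\le\varepsilon.\tag{10}$$

*The kernel.* The nonzero labels are triples $(h,b,j)$ with $h\le H$ and $j\le K$. We identify $(1,\emptyset,j)$ with $j$.

Fix $(h,b,s,a)$. Draw $(r,s')$ from $P$, draw independent uniforms $U',U''$, and let $b'$ be the updated cell sequence. Let $X=q'_{h+1}(b',s',U')$, with distribution function $F_X$, and set
$$R=F_X(X-)+U''\big(F_X(X)-F_X(X-)\big).$$
By the distributional transform (Rüschendorf, 2009), $R$ is uniform and $X=Q'_h(b,s,a,R)$ almost surely. For each fixed $(r,s')$, define
$$\Gamma(j'\mid j)=K\,\mathbb P_{U',U''}(R\in I_j,\ U'\in I_{j'}).$$
Then $P\cdot\Gamma(\cdot\mid j)$ is the conditional law of $(r,s')$ and the bin of $U'$, given $R\in I_j$. Moreover,
$$\sum_j\Gamma(j'\mid j)=1\qquad\text{for every }(r,s',j').\tag{11}$$
From label $(h,b,j)$, draw $(r,s',j')$ from this conditional law. The next label is $(h+1,b',j')$, unless $h=H$ or $s'\in\mathcal S_0$, in which case it is $0$.

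At $h=1$, first replace $j$ by a uniformly chosen bin in the same block of $\mathcal G_s$. This preserves (11). Summing out the labels in time order and using (11) gives (i).

*The values.* Omit the initial replacement for the moment. Let $v'_h(b,s,j)$ be the expected value of $Y'$ from state $s$ and label $(h,b,j)$. Let $\bar q_h(b,s,j)$ be the average of $q'_h(b,s,\cdot)$ over $I_j$. When $s\in\mathcal S_0$ or $h=H+1$, the process continues under $P$ or ends, so we set $v'_h=\bar q_h$. Otherwise,
$$v'_h(b,s,j)-\bar q_h(b,s,j)=\int\mathbb E\big[v'_{h+1}(b',s',j')-q'_{h+1}(b',s',U')\ \big|\ R\in I_j\big]\,\pi_e(da\mid s).$$
Let $e_h=\sup_{b,s}K^{-1}\sum_j|v'_h-\bar q_h|$. Take absolute values and average over $j$. This removes the conditioning, and $U'$ is then independent of $(r,s')$. A monotone $[0,B]$-valued function is within $B/K$ in $L^1$ of its bin averages. Hence $e_h\le e_{h+1}+B/K$, and $e_1\le HB/K$.

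Averaging over the blocks of $\mathcal G_s$ does not increase this error. By (i), replacing $Y'$ by $Y$ costs at most $\varepsilon$. By (10), replacing $q'$ by $q$ costs at most another $\varepsilon$. This proves (ii). ∎

Fix a valid procedure and $\eta>0$. Let
$$g(s,z)=\min\{1,\mathrm{dist}(z,\hat C(s))/\eta\},\qquad\bar g(s,z)=\mathbb E_M\,g(s,z).$$
Both are $1/\eta$-Lipschitz in $z$, and $g(s,z)\le\mathbf 1\{z\notin\hat C(s)\}$.

**Lemma 9 (Labels can be hidden).** *For any labelled extension satisfying Lemma 8(i),*
$$\mathbb E\Big[\mathbf 1\{S\notin\mathcal S_0\}\frac1K\sum_{j=1}^K\bar g(S,v(S,j))\Big]\le\alpha.$$

*Proof.* Fix $\delta\in(0,1)$. Choose a fully supported law $p$ on $\mathcal L$ with $p(j)=(1-\delta)/K$ for $1\le j\le K$. Put $p_s=p$ for $s\notin\mathcal S_0$, and let $p_s$ be the point mass at $0$ otherwise.

Take refining finite Borel partitions of $\mathcal S$ that separate points. Give the cells of the $m$th partition independent labels drawn from $p$. Let $\omega(s)$ be the label of the cell containing $s$, except that $\omega=0$ on $\mathcal S_0$. All limits below are as $m\to\infty$. We use two facts.

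- Any finite collection of distinct states has, for large $m$, independent labels with laws $p_s$.
- In any finite collection of transitions or trajectories sampled from $M$, each newly drawn state almost surely lies in $\mathcal S_0$ or differs from all earlier states. This is where Assumption 1 is used.

*An ordinary MDP.* Define
$$D_\omega(s,a,r,s')=\frac{G(\omega(s')\mid\omega(s),s,a,r,s')}{p_{s'}(\omega(s'))},\qquad\bar D_\omega(s,a)=\int D_\omega\,dP(\cdot\mid s,a).$$
These are bounded by a constant $c\ge1$ that does not depend on $m$. Write $\bar D_\omega^2$ as an integral over two independent transitions. The two facts and bounded convergence show that the first and second moments of $\bar D_\omega(s,a)$ over $\omega$ both tend to one, for every $(s,a)$.

Let $M_\omega$ have initial law $d_0$, and let its kernel have density
$$\frac{D_\omega}{\max(1,\bar D_\omega)}+(1-\bar D_\omega)_+$$
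with respect to $P$. This density integrates to one and differs from $D_\omega$ by at most $c|\bar D_\omega-1|$. Thus $M_\omega$ is a time-homogeneous MDP on the original state space. Its trajectory likelihood ratio $\Lambda_\omega$ with respect to $M$ is uniformly bounded and is the same under both policies. For every $\tau$,
$$\mathbb E_\omega\Big|\Lambda_\omega(\tau)-\prod_hD_\omega(s_h,a_h,r_h,s_{h+1})\Big|\to0.\tag{12}$$
For almost every $\tau$ and all large $m$, the two facts give
$$\mathbb E_\omega\Big[\prod_hD_\omega\ \Big|\ \omega(s_1)\Big]=A(\tau,\omega(s_1)).\tag{13}$$

*Its value.* We have
$$V_{M_\omega}(s)-v(s,\omega(s))=\mathbb E_M^{\pi_e}\big[Y\{\Lambda_\omega(\tau)-A(\tau,\omega(s))\}\mid s_1=s\big].$$
Express the square of this quantity using two independent trajectories from $s$. For large $m$, their labels are conditionally independent given $\omega(s)$. Equations (12) and (13) and bounded convergence give
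$$\mathbb E_\omega\big(V_{M_\omega}(s)-v(s,\omega(s))\big)^2\to0.\tag{14}$$

*Validity.* Apply (1) to each $M_\omega$ and average over $\omega$:
$$\alpha\ge\mathbb E_M\mathbb E_\omega\Big[\prod_{i=1}^n\Lambda_\omega(\tau^i)\ g\big(S,V_{M_\omega}(S)\big)\Big].$$
By (12), we may replace each $\Lambda_\omega$ by $\prod_hD_\omega$ in the limit. By (14) and the Lipschitz property, we may replace $V_{M_\omega}(S)$ by $v(S,\omega(S))$. For large $m$, the labels of different trajectories and of $S$ are independent. The right side therefore converges to
$$\mathbb E_M\Big[\prod_{i=1}^n\Big(\sum_\ell p_{s_1^i}(\ell)A(\tau^i,\ell)\Big)\sum_\ell p_S(\ell)\,g(S,v(S,\ell))\Big].$$
By Lemma 8(i), each factor in the product is at least $1-\delta$. So the limit is at least $(1-\delta)^{n+1}$ times the quantity in the statement. Let $\delta\to0$. ∎

*Completion of the proof.* Enumerate the dyadic partitions. Among the first $k$, let $\mathcal G_s$ maximize $\mathbb E\,\bar g(s,Z_{\mathcal G})$, where $Z=q_s(U)$. Apply Lemmas 8 and 9, letting $K\to\infty$ through powers of two and $\varepsilon\to0$. Then let $k\to\infty$. Monotone convergence gives
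$$\mathbb E\Big[\mathbf 1\{S\notin\mathcal S_0\}\sup_{\mathcal G}\mathbb E[\bar g(S,Z_{\mathcal G})\mid S]\Big]\le\alpha.$$
Since $\Psi_\lambda(q_s)=0$ on $\mathcal S_0$, Lemma 7 yields
$$\mathbb E\int_0^B(1-\bar g(S,z))\,dz\ \ge\ \mathbb E\Psi_\lambda(q_S)-\lambda\alpha.$$
Because $\hat C(S)$ is closed, the left side decreases to $\mathbb E_M|\hat C(S)|$ as $\eta\to0$. Now apply (8). ∎

### A.4 Proof of Theorem 2(b)

Let $Y'$ be any bounded variable with $\mathbb E^{\pi_e}[Y'\mid s_1=s]=V(s)$. Hedges have mean zero, so Jensen's inequality gives, for $\kappa>0$,
$$\mathbb P_U\big(V(s)\notin[t^--\kappa Uw^-,t^++\kappa Uw^+]\big)\le\frac{(t^--V(s))_+}{\kappa w^-}+\frac{(V(s)-t^+)_+}{\kappa w^+}\le\frac{\mathbb E^{\pi_e}[\mathrm{loss}(Y')\mid s,\zeta]}{\kappa}.\tag{15}$$

*Plans.* A *plan* specifies, as functions of $(s,\zeta)$, an abstention set $E$, thresholds $t^-\le t^+$ in $[0,B]$, widths bounded away from zero and infinity, and two uniformly bounded hedges. It outputs $\emptyset$ on $E$. Elsewhere it outputs the interval in (15) with $\kappa=1$, intersected with $[0,B]$. Define
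$$\mathrm{Len}=\mathbb E\big[\mathbf 1_{E^c}\{t^+-t^-+\tfrac12(w^-+w^+)\}\big],\qquad\mathrm{Risk}(Y')=\mathbb E^{\pi_e}\big[\mathbf 1_E+\mathbf 1_{E^c}\,\mathrm{loss}(Y')\big].$$
These bound the plan's length and miscoverage. For a fixed plan, Risk is Lipschitz in $Y'$ for the $L^1$ norm.

List the countably many plans built from rational-valued simple functions on fixed countable generating algebras, with hedge terms obtained by centering such functions under $\pi_e$. These simple functions are dense in $L^1$ of every probability measure, and centering at most doubles the $L^1$ error. So for every $M$, the list approximates the Len and $\mathrm{Risk}(Y^*)$ of any plan.

*The procedure.* Fix $k$. Let $\hat{\mathcal S}_0$ be the set of states seen at steps $1,\dots,H$ in the first $k$ trajectories. Define $\hat T$ from $\hat{\mathcal S}_0$ as $T$ was defined from $\mathcal S_0$. Put $Y_k=V_{\hat T}(\tau_{\hat T})$. By optional stopping, $\mathbb E^{\pi_e}[Y_k\mid s_1]=V(s_1)$.

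Split the remaining data into two blocks of size $m$. The first block estimates $Y_k$. For a history $\tau_h$ ending at $s\in\hat{\mathcal S}_0$, append the continuation of each logged trajectory that visits $s$ at step $h$. Average the resulting outcomes, each weighted by the importance ratio of its continuation, and clip to $[0,B]$. Use $0$ if there is no such trajectory.

Suppose there are $N$ such trajectories. By the Markov property, the expected error in estimating $V_h(\tau_h)$ is at most $WB\sqrt{2/(N+1)}$. Let $p=\mathbb P^{\pi_b}(s_h=s)$. Then $\mathbb E(N+1)^{-1}\le1/(mp)$ and $\mathbb P^{\pi_e}(s_h=s)\le Wp$. Let $\hat Y$ be the resulting estimate at time $\hat T$, with $\hat Y=Y$ if $\hat T=H+1$. Summing over at most $kH^2$ pairs $(h,s)$ gives
$$\mathbb E\,\mathbb E^{\pi_e}|\hat Y-Y_k|\le kH^2W^2B\sqrt{2/m}.$$

Use importance-weighted averages over the second block to estimate Len and $\mathrm{Risk}(\hat Y)$ for the first $k$ plans. By Markov's and Chebyshev's inequalities, there is a strictly increasing sequence $n_k$, independent of $M$, with the following property. For $n\ge n_k$, with probability at least $1-1/k$, all these estimates are within $1/k$ of Len and $\mathrm{Risk}(Y_k)$.

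Given $n$, take the largest $k$ with $n_k\le n$. Among the first $k$ plans with estimated risk at most $\alpha-2/k$, use one with the smallest estimated Len. Output $[0,B]$ if there is no such $k$ or no such plan. By (15), the miscoverage is at most $1/k+(\alpha-1/k)=\alpha$.

*Its length.* Fix $M$, $\alpha'<\alpha$ and $\theta$. Take an allocation that is within $\theta B$ of optimal for $L_{\alpha'}(M)$, and form a plan using (4) and Lemma 1. This plan has $\mathrm{Risk}(Y^*)\le\alpha'$ and, by (5), $\mathrm{Len}\le L_{\alpha'}+2\theta B$. Hence some listed plan has $\mathrm{Risk}(Y^*)<\alpha$ and $\mathrm{Len}\le L_{\alpha'}+3\theta B$.

Each state in $\mathcal S_0$ has positive probability under $\pi_b$, so it belongs to $\hat{\mathcal S}_0$ with probability tending to one. States in $\hat{\mathcal S}_0\setminus\mathcal S_0$ have probability zero under $\pi_e$. Thus $\mathbb E\,\mathbb E^{\pi_e}|Y_k-Y^*|\to0$, and the listed plan is eligible with probability tending to one. It follows that
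$$\limsup_n\mathbb E_M|\hat C_n(S)|\le L_{\alpha'}(M)+3\theta B.$$
Let $\theta\to0$ and $\alpha'\uparrow\alpha$, using the continuity in Lemma 6. ∎

### A.5 Proof of Theorem 3

*Validity.* Extend the test state to an independent behavior trajectory, with score $X_{n+1}$. By Lemma 1, all scores lie in $[0,2W/\theta]$. By (15) and exchangeability, the probability of a miss without abstention is at most
$$\mathbb E\frac{X_{n+1}}\kappa\le(\alpha-\beta)\,\mathbb E\frac{(n+1)X_{n+1}}{\sum_{i\le n+1}X_i}\le\alpha-\beta,$$
with the convention $0/0=0$.

Let $\hat p$ be the fraction of abstentions among all $n+1$ points. By exchangeability, abstention produces $\emptyset$ with probability $\mathbb E\min(\hat p,\beta)\le\beta$. It produces $[0,B]$ with probability $\mathbb E(\hat p-\beta)_+$. The total miscoverage is therefore at most $\alpha$.

*Length.* Let $\tilde e$ be the expectation under $\tilde M$ of $(x+y)/2$, counted as zero on abstention. Since $\tilde e+\tilde p\le\alpha$, we have $\alpha-\beta\ge(1-\theta)\tilde e+\theta\alpha$.

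By Lemma 1 and (4), the expected loss under $\tilde M$ is at most $\tilde e$. The loss lies in $[0,2/\theta]$, so $\mathbb E_MX_i\le\tilde e+2\epsilon/\theta$. The hypothesis then gives
$$\mathbb E\kappa\le\frac{\tilde e+\theta\alpha}{(1-\theta)\tilde e+\theta\alpha}\le\frac1{1-\theta}.$$
The variables $\kappa$, $U$ and $(S,\zeta)$ are independent. By (5), the options other than abstention contribute length at most
$$\frac{L^\circ_\alpha(\tilde M)+2\theta B+\epsilon B}{1-\theta}\le L^\circ_\alpha(\tilde M)+6\theta B+2\epsilon B.$$
Abstention contributes $B\,\mathbb E(\hat p-\beta)_+\le B\big(\epsilon+\theta+\tfrac14(n+1)^{-1/2}\big)$. The hypothesis implies $\epsilon\le\theta/4$ and $(n+1)^{-1/2}\le\theta$. Hence
$$\mathbb E_M|\hat C(S)|\le L^\circ_\alpha(\tilde M)+8\theta B.\tag{16}$$

Finally, append a fresh independent uniform coordinate to every state of both MDPs. This preserves $L_\alpha^\circ$ and $\epsilon$, and removes all atoms. Apply (16) with the roles of the two MDPs exchanged, and compare with Theorem 2(a). This gives $L_\alpha^\circ(\tilde M)\le L_\alpha^\circ(M)+8\theta B$, which completes the proof. ∎

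### A.6 Proof of Theorem 4

Condition on $s_1=s$. Put $N=\sum_h\delta_h$ and $Z=q_s(U)-V(s)$. The difference $Y^*-V(s)-N$ is the sum over $h<T$ of $\mathbb E^{\pi_e}[Y\mid\tau_h,a_h]-V_h(\tau_h)$, which is a hedge. Lemma 1 therefore gives
$$\mathbb E(Z-t)_+=\min_\Xi\mathbb E(N-t-\Xi)_+.\tag{17}$$
Action increments and transition increments occur at different steps of the same filtration. So every hedge is orthogonal to every sum $\sum_hg_h(\tau_h)\delta_h$ with bounded $g_h$.

*(a)* By (17) at $t=0$, the function $q_s$ is constant exactly when $N$ almost surely equals a hedge. By orthogonality, this happens exactly when $\sigma(s)=0$.

For nonconstant $q$, one of $x,y$ is at most $1/2$, so
$$\mathrm{len}_q(x,y)\ge\int_{1/2}^1q-\int_0^{1/2}q>0.$$
Hence $\Psi_\lambda(q)=\lambda$ for small $\lambda$. It follows that $\mathbb E\Psi_\lambda(q_S)/\lambda$ is at most $\mathbb P(\sigma(S)>0)$ and converges to it as $\lambda\to0$. Equation (8) gives the criterion.

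Taking $\Xi=0$ in (17) shows that $Z$ is below $N$ in convex order, so $\mathbb EZ^2\le\sigma^2(s)$. The option $x=y=\alpha$ and the Cauchy–Schwarz inequality give the upper bound.

*(b)* Rescale so that $\sigma=1$. Let $d=\max_h\|\delta_h\|_\infty$, $N_h=\sum_{i\le h}\delta_i$ and $v_h=\sum_{i\le h}\mathbb E[\delta_i^2\mid\tau_i,a_i]$. Outside sets of initial states with vanishing probability, $\mathbb E[|v_H-1|\mid s_1=s]\to0$ uniformly. Fix any sequence of the remaining states.

A martingale array with uniformly vanishing increments and total conditional variance tending to one converges in law to a standard normal $\mathsf N$ (Hall and Heyde, 1980, Section 3.2). Second moments are bounded here. Taking $\Xi=0$ in (17) thus gives $\limsup\mathbb E(Z-t)_+\le\mathbb E(\mathsf N-t)_+$.

For the reverse bound, fix a small $\eta>0$. With $\Phi$ the normal distribution function, let
$$f(v,z)=\eta+(1-2\eta)\,\Phi\Big(\frac{z-t}{\sqrt{1+\eta-v}}\Big).$$
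This function solves $f_v+f_{zz}/2=0$ and has bounded derivatives for $v\le1+\eta/2$. Define
$$G_h=f(0,0)+\sum_{i\le h}f_z(v_{i-1},N_{i-1})\,\delta_i.$$
Stop when $v_h\ge1$, when $G_h$ leaves $[\eta/2,1-\eta/2]$, or when $h=H$. Call the stopped value $G$. For small $d$ we have $G\in[0,1]$.

Up to the stopping time, Taylor's formula shows that $f(v_h,N_h)-G_h$ has increments
$$\tfrac12f_{zz}(v_{h-1},N_{h-1})(\delta_h^2-\Delta v_h)+O\big(d(\delta_h^2+\Delta v_h)\big),$$
where $\Delta v_h=v_h-v_{h-1}$. The first terms form a martingale of variance $O(d^2)$. The remainders have total expected size $O(d)$. By Doob's inequality, the largest discrepancy tends to zero in probability. Since $f\in[\eta,1-\eta]$, the second stopping rule applies with probability tending to zero.

Because $v_H\to1$ in $L^1$, the part of $N$ accumulated after $v_h$ reaches one vanishes in $L^2$. Hence $G-f(1,N)\to0$ in probability. For every hedge, orthogonality gives
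$$\mathbb E(N-t-\Xi)_+\ge\mathbb E[G(N-t-\Xi)]=\mathbb E[G(N-t)]\longrightarrow\mathbb E[f(1,\mathsf N)(\mathsf N-t)].$$
Letting $\eta\to0$ proves that $\mathbb E(Z-t)_+\to\mathbb E(\mathsf N-t)_+$ for every $t$.

Together with bounded second moments, this implies that the quantile function of $Z$ converges in $L^1$ to $\Phi^{-1}$. By (9),
$$|\Psi_\lambda(q)-\Psi_\lambda(q')|\le2\sqrt{2\lambda\|q-q'\|_1}.$$
Since $\Psi_\lambda$ is bounded and invariant under shifts, $\mathbb E\Psi_\lambda(q_S)\to\Psi_\lambda(\Phi^{-1})$. The functions of $\lambda$ in (8) are concave and Lipschitz, and their limit tends to $-\infty$ as $\lambda\to\infty$. Their suprema therefore converge to the value of (3) for $q=\Phi^{-1}$.

To compute that value, put $e(x)=\int_0^1z_{xv}\,dv=\varphi(z_x)/x$. The shortest normal interval of a given probability is symmetric, so
$$\mathrm{len}(x,y)=e(x)+e(y)\ge2e\big((x+y)/2\big).$$
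The function $e$ is convex on $(0,1/2]$ because $z_x$ is. Its tangent at $1/2$ passes through $(1,0)$. Extending $2e$ along its tangent gives a convex decreasing function that lies below the point $(\mathrm{err},\mathrm{len})$ of every option. Jensen's inequality bounds the value below by $2e(\alpha)$, and $x=y=\alpha$ attains this bound. ∎

### A.7 Proof of Theorem 5

*(a)* Let $\bar Y$ be the sample mean of the outcomes. If every logged trajectory has $s_2=F(s_1)+a_1$, output the part of $[0,1]$ in
$$\bar Y\pm\alpha^{-1}\Big(\frac1{2\sqrt n}+\frac{2\log(1/\alpha)}n\Big).$$
Otherwise output $[0,1]$. The length at $M_F$ is as claimed.

For validity, consider any MDP and put $e(s)=\mathbb P(s_2\ne F(s_1)+a_1\mid s_1=s)$. If $\mathbb Ee(S)>\log(1/\alpha)/n$, the short interval is used with probability at most $\alpha$.

Otherwise, let $m$ be the mean reward at a uniform state and action. Since $F(s)+a_1$ is uniform, $|V(s)-m|\le e(s)$. Hence
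$$\mathbb E|V(S)-\bar Y|\le2\,\mathbb Ee(S)+\frac1{2\sqrt n},$$
and Markov's inequality gives (1).

*(b)* Let $M_{F,\eta}$ add independent uniform noise on $[0,\eta]$ to each transition. It satisfies Assumption 1, and $q_s$ is the quantile function of a fair coin. For $0\le a\le b\le1$ we have $b-a+\sqrt a+\sqrt{1-b}\ge1$, so (9) gives $\Psi_1(q_s)=1$. By (8) and Theorem 2(a), every valid procedure has length at least $1-\alpha$ at $M_{F,\eta}$.

Under both $M_F$ and $M_{F,\eta}$, the observed states are independent uniforms, independent of $F$ and of the noise. Given the states, the actions reveal exactly the values of $F$ plus noise, modulo one, at $2n$ almost surely distinct nonzero points.

Under the Brownian prior, these values of $F$ come from a nondegenerate Gaussian vector. Adding the noise changes their law by a total variation distance that tends to zero with $\eta$. By bounded convergence, the same holds for the law of the whole dataset, averaged over $F$. Length is bounded by one, so the lower bound passes to the limit $\eta\to0$. ∎
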